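# A SHORT CONVERGENCE PROOF FOR A GRADIENT METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the convergence theorem for El-Attar's gradient method, which solves linear equations with a bounded, selfadjoint, uniformly positive definite operator in a real Hilbert space. The rate is obtained in one line by comparing the sum and the difference of two consecutive normalized errors. Only orthogonality and the Cauchy–Schwarz inequality are used. The constant in the published estimate is shown to be incorrect. The theorem is proved with its original hypotheses and rate, and the smallest constant that depends only on the spectral bounds and is valid for all $k\ge0$ is determined.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, and let $x^*$ be the solution of

$$Ax=f, \tag{1}$$

where $A$ is a bounded selfadjoint operator with

$$\gamma\|x\|^2\le (Ax,x)\le\delta\|x\|^2\quad\forall x\in H,\qquad 0<\gamma<\delta. \tag{2}$$

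El-Attar [1] accelerates steepest descent for (1) by a correction from a fixed finite-dimensional subspace. His main theorem states that the iterates converge and that

$$\|x^*-x_k\|\le\frac{1}{\sqrt{\gamma\delta}}\,q^k\,\|f-Ax_0\|,\qquad q=\frac{\eta-\sigma}{\eta+\sigma}, \tag{3}$$

where $\sigma,\eta$ are bounds for a reduced operator, defined in (7) below.

As printed, (3) is false: Example 1 violates it for every $k$. The argument of [1] gives the constant $1/\sqrt{\gamma\sigma}$, so $\delta$ is presumably a misprint for $\sigma$. Theorem 1 is the corrected statement. Theorem 2 improves the constant and recovers (3) itself when $2\sigma\ge\gamma+\delta$. This is exactly the range of the bounds in which (3) holds for all problems and all $k\ge0$.

A correction of this kind is known as deflation in the theory of conjugate gradients [2, 3]. To our recollection, its combination with steepest descent is the variational-gradient method of Luchka, Noshchenko and Tukalevskaya [4]. We have not consulted the text of [4], and we claim no priority for the statement of Theorem 1.

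The proof in [1] identifies the method with steepest descent for an auxiliary equation, and then quotes the rate of steepest descent, which is due to Kantorovich [5]. That rate is usually derived from the Kantorovich inequality. The shortest proof known to us instead compares the exact step with the best fixed step and uses the spectral formula for the norm of a selfadjoint operator. Knyazev and Lashuk [6, Lemmas 2.2 and 4.1] give a geometric version, based on the right triangle formed by the solution and two consecutive iterates. De Klerk, Glineur and Taylor [7] treat smooth strongly convex functions by a weighted sum of five inequalities, retaining only two orthogonality relations from the algorithm.

We use the same triangle and the same two relations. They show that the error reduction factor is the cosine of the angle between consecutive errors in one inner product, while these errors are orthogonal in another. Such cosines are the subject of Wielandt's inequality [8], whose connection with iterative methods is classical [9]. Lin and Sinnamon [10] state it for two inner products, and describe its equality case by the sum and difference of unit vectors. We do not assume this inequality: line (11) proves the case needed by the familiar polarization device. Our contribution is to apply that device directly to the errors of the method, so that neither the auxiliary equation nor any spectral argument is needed.

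## 2. THE GRADIENT METHOD

Let $H_n$ be the span of linearly independent elements $\phi_1,\dots,\phi_n$ of $H$. The method [1, equations (13), (15), (16)] starts from the element $x_0$ determined by

$$x_0\in H_n,\qquad f-Ax_0\perp H_n. \tag{4}$$

For $k=1,2,\dots$ it computes

$$d_k=f-Ax_{k-1},\qquad u_k=d_k-z_k,\qquad x_k=x_{k-1}+\tau_ku_k, \tag{5}$$

where $z_k\in H_n$ and $\tau_k\in\mathbb R$ satisfy

$$Au_k\perp H_n,\qquad \tau_k(Ad_k,u_k)=\|d_k\|^2. \tag{6}$$

The elements $x_0$ and $z_k$ exist and are unique because the matrix $(A\phi_i,\phi_j)$ is positive definite. If $d_k=0$, the solution has been reached and we put $\tau_k=0$.

## 3. RATE OF CONVERGENCE

Write $[x,y]=(Ax,y)$ and $|x|=[x,x]^{1/2}$ for the energy inner product and norm. The symbol $\perp$ always refers to the original inner product. The energy-orthogonal complement of $H_n$ is

$$M=\{y\in H:\ Ay\perp H_n\}.$$

Let $Z$ be the energy-orthogonal projector onto $M$, so that $u_k=Zd_k$. Let $Q$ be the ordinary orthogonal projector onto $H_n^\perp$. Both have kernel $H_n$, so $ZQy=y$ for $y\in M$.

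The reduced operator of [1] is $W=AZ$ on $H_n^\perp$. Its quadratic form is $(Wv,v)=[Zv,v]=|Zv|^2$. As in [1], let $\sigma,\eta$ be any constants such that

$$\gamma\le\sigma\le\eta\le\delta,\qquad \sigma\|v\|^2\le|Zv|^2\le\eta\|v\|^2\quad\forall v\perp H_n. \tag{7}$$

The choice $\sigma=\gamma$, $\eta=\delta$ is always admissible, since $\|v\|\le\|Zv\|$ and $|Zv|\le|v|$ for $v\perp H_n$.

**Theorem 1:**

*Assume (2) and (7), and let $q=(\eta-\sigma)/(\eta+\sigma)$. Then the method (4)–(6) is well defined and converges to $x^*$. For all $k\ge0$, with $q^0=1$,*

$$\|x^*-x_k\|\le\frac{q^k}{\sqrt{\gamma\sigma}}\,\|f-Ax_0\|,\qquad \|x^*-x_k\|\le\frac{1}{\sqrt{\gamma\sigma}}\,\|f-Ax_k\|. \tag{8}$$

**Proof:**

Let $y\in M$. The Cauchy–Schwarz inequality and (7), applied to $v=Qy$ and to $v=Ay$, give

$$|y|^2=(Ay,Qy)\le\|Ay\|\,\frac{|y|}{\sqrt\sigma},\qquad \|Ay\|^2=[y,ZAy]\le|y|\,\sqrt\eta\,\|Ay\|.$$

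Hence

$$\sigma|y|^2\le\|Ay\|^2\le\eta|y|^2\quad\forall y\in M. \tag{9}$$

Put $e_k=x^*-x_k$. By (4), $e_0\in M$. If $e_{k-1}\in M$, then $d_k=Ae_{k-1}\perp H_n$ and $(Ad_k,u_k)=|Zd_k|^2\ge\sigma\|d_k\|^2$. Thus $\tau_k$ is defined, and $e_k=e_{k-1}-\tau_kZd_k\in M$. By (6),

$$(Ae_k,Ae_{k-1})=(d_k-\tau_kAu_k,\,d_k)=0, \tag{10-a}$$

and therefore, since $e_k\in M$,

$$[e_k,\,e_{k-1}-e_k]=\tau_k[e_k,Zd_k]=\tau_k(Ae_k,d_k)=0. \tag{10-b}$$

Suppose $e_k\ne0$, so that also $e_{k-1}\ne0$. Set

$$a=\frac{e_{k-1}}{|e_{k-1}|},\qquad b=\frac{e_k}{|e_k|},\qquad c=\frac{|e_k|}{|e_{k-1}|}.$$

Relations (10) say that $Aa\perp Ab$ and $[a,b]=c$. Applying (9) to $a+b$ and $a-b$, we obtain

$$\boxed{\ \sigma(2+2c)\le\|Aa+Ab\|^2=\|Aa-Ab\|^2\le\eta(2-2c).\ } \tag{11}$$

Thus $c\le q$, that is, $|e_k|\le q|e_{k-1}|$. This also holds if $e_k=0$. Together with (9), it gives

$$\sqrt\sigma\,|e_k|\le q^k\|Ae_0\|,\qquad \sqrt\sigma\,|e_k|\le\|Ae_k\|. \tag{12}$$

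Since $\sqrt\gamma\,\|e_k\|\le|e_k|$, the estimates (8) follow, and $q<1$ gives convergence. ∎

By (7), $q\le(\delta-\gamma)/(\delta+\gamma)$, which is the comparison with steepest descent made in [1].

To see what has been saved, suppose that the fixed-step argument is also run directly on $M$, with the operator $T=ZA$. It needs (9) to bound the form $[Ty,y]=\|Ay\|^2$, and (10-b) to show that $\tau_k$ is the optimal step. It must then check that $T$ is selfadjoint in the energy inner product, invoke the theorem that the norm of a selfadjoint operator equals its numerical radius, and estimate $I-sT$ at the trial step $s=2/(\sigma+\eta)$. Line (11) replaces these last three steps, including the quoted theorem.

## 4. THE BEST CONSTANT

The proof of the corrected theorem is complete. This section and the next settle how much of the printed estimate (3) is true.

**Theorem 2:**

*Under (2) and (7), both estimates (8) remain valid with $1/\sqrt{\gamma\sigma}$ replaced by*

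$$C=\sqrt{\frac{\gamma+\delta-\sigma}{\gamma\delta\sigma}}\ \le\ \frac1{\sqrt{\gamma\sigma}}. \tag{13}$$

*For given $\gamma,\sigma,\eta,\delta$, no smaller constant is valid for all problems with these bounds and all $k\ge0$. In particular, (3) holds for all such problems and all $k\ge0$ if and only if $2\sigma\ge\gamma+\delta$.*

**Proof:**

We use a device that is standard in proofs of the Kantorovich inequality. The selfadjoint operators $B=A-\gamma I$ and $D=\delta I-A$ are nonnegative, commute, and have sum $(\delta-\gamma)I$. Hence

$$(\delta-\gamma)(By,Dy)=(DBy,By)+(BDy,Dy)\ge0.$$

Expanding $(By,Dy)\ge0$ and using (9), we find for $y\in M$ that

$$\gamma\delta\|y\|^2\le(\gamma+\delta)|y|^2-\|Ay\|^2\le(\gamma+\delta-\sigma)|y|^2. \tag{14}$$

Thus $\|e_k\|\le C\sqrt\sigma\,|e_k|$, and (12) gives both estimates. Example 2 attains equality in both at $k=0$, for every admissible choice of the four bounds. Finally, $C\le1/\sqrt{\gamma\delta}$ is equivalent to $\gamma+\delta-\sigma\le\sigma$. ∎

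Optimality of $C$ for an individual index $k\ge1$ is not asserted.

## 5. EXAMPLES

In both examples $H=\mathbb R^3$ and $n=1$.

**Example 1:** *The estimate (3) can fail at every step.* Take

$$A=\operatorname{diag}(1,3,2),\qquad \phi_1=(0,0,1),\qquad f=(1,1,0),$$

with $\gamma=1$ and $\delta=3$. Here $Z=Q$, so (7) forces $\sigma=1$, $\eta=3$ and $q=1/2$. We have $x_0=0$. By induction, $u_k=d_k$ and $\tau_k=1/2$ at each step, and

$$f-Ax_k=2^{-k}\big(1,(-1)^k,0\big),\qquad x^*-x_k=2^{-k}\big(1,(-1)^k/3,0\big).$$

The left side of (3) is $2^{-k}\sqrt{10}/3$, while the right side is only $2^{-k}\sqrt6/3$.

**Example 2:** *The constant (13) is attained.* Let $0<\gamma\le\sigma\le\eta\le\delta$ with $\gamma<\delta$. Take

$$A=\operatorname{diag}(\gamma,\delta,\eta),\qquad x^*=\left(\sqrt{\frac{\delta-\sigma}{\gamma}},\ \sqrt{\frac{\sigma-\gamma}{\delta}},\ 0\right),$$

and put $f=Ax^*=(f_1,f_2,0)$ and $\phi_1=(-f_2,f_1,0)$. Since $f\perp\phi_1$, we have $x_0=0$ and $x^*\in M$. Direct computation gives

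$$(f,x^*)=\delta-\gamma,\qquad \|f\|^2=\sigma(\delta-\gamma),\qquad \|x^*\|^2=\frac{(\delta-\gamma)(\gamma+\delta-\sigma)}{\gamma\delta}. \tag{15}$$

Hence $\|x^*-x_0\|=C\|f-Ax_0\|\neq0$.

It remains to check (7). The vectors $f$ and $w=(0,0,1)$ form an orthogonal basis of $H_1^\perp$. By (15), $Qx^*=f/\sigma$, so $Zf=\sigma x^*$ and $Wf=\sigma f$. Also $w\in M$, so $Ww=\eta w$. Thus $\sigma$ and $\eta$ are the exact bounds of $W$.

## 6. CONCLUSION

The convergence theorem of [1], with its constant corrected, follows from two applications of the Cauchy–Schwarz inequality and the equality $\|r+s\|=\|r-s\|$ for orthogonal vectors $r,s$. The hypotheses and the rate $q$ are those of [1]. With $H_n=\{0\}$, the same argument proves the classical rate of steepest descent under (2). One further inequality, (14), gives the best constant that depends only on the four bounds and is valid for all $k\ge0$.
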